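# Measuring Noise Using Optimal Transport: Sharp Bounds and a Critical Limit Theorem

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

We study the *structure*, a seminorm built from the Earth Mover's Distance, of i.i.d. noise on a grid. We determine its expectation up to an absolute constant for every dimension $d\ge2$, every dyadic mesh size $\epsilon$ and every noise law with a finite mean. For $d\ge3$ and variance $\sigma^2$, the bound $2\sqrt d\,\sigma\epsilon$ of Puthawala, Hauck and Osher improves to $7\sigma\epsilon/d$, and the factor $1/d$ is optimal. For $d\ge 3$ we also find a logarithmic correction at the tail index $d/(d-1)$, of order $\epsilon(\log\epsilon^{-1})^{1-1/d}$, and we prove that it has an exact, universal limiting constant.

## 2 Introduction

### 2.1 Motivation

The residual of an inverse problem contains both measurement noise and modeling error. Puthawala, Hauck and Osher [21] introduced the structure to tell them apart. Their main theorem states that piecewise constant i.i.d. noise $h_\ell$, with variance $\sigma^2$ and mesh size $\epsilon_\ell=2^{-\ell}$, satisfies

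$$
\mathbb E\operatorname{struc}[h_\ell]\le\sigma\begin{cases}\epsilon_\ell\log(1/\epsilon_\ell),&d=2,\\ 2\sqrt d\,\epsilon_\ell,&d\ge3.\end{cases}\tag{1}
$$

This estimate is one-sided, it deteriorates with the dimension, and it says nothing about impulsive noise with infinite variance. Our goal is to find the true size of the left side.

### 2.2 Prior Work

For Gaussian noise on a periodic planar grid, Lager, Mordant and Moscovich [17] give upper and lower bounds that differ by a logarithm. A wavelet version of the structure is analyzed for Gaussian noise in [20].

Much more is known about the related problem of matching $N$ random points. In the plane, Ajtai, Komlós and Tusnády [2] found the order $\sqrt{\log N/N}$. The existence of the limiting constant was proved recently by Armegioiu, Goldman, Grotto and Trevisan [4] on the torus, and by Huang, Wang, Wu and Meng [13] on the square. For $d\ge3$ there is no logarithm and the limit exists by subadditivity [9, 11]. The constant then grows like $\sqrt d$ [15, 23]. Weighted points are considered by Huesmann [14, Section 7], who gives cost estimates for compound Poisson measures, and by Coste and Goldman [8] for importance sampling.

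### 2.3 Our contribution

Theorem 1 replaces Eq. (1) by a two-sided estimate whose constants are independent of the dimension, the mesh and the law of the noise. Theorem 2 shows that each dimension $d\ge3$ has a critical tail at which all scales contribute, as they do in planar matching, and gives the exact asymptotics there. To our knowledge both theorems are new. Section 4.3 identifies the techniques that we borrow.

## 3 Background

### 3.1 Noise model

Let $d\ge2$, $\ell\ge1$ and $n=2^\ell=1/\epsilon_\ell$. Divide $[0,1)^d$ into $n^d$ equal cubes. The function $h_\ell$ is constant on each cube, and its values are independent copies of an integrable random variable $\eta$ with mean $\mu$.

### 3.2 Earth Mover's Distance

We write $\operatorname{EMD}$ for the 1-Wasserstein distance with Euclidean ground metric. If $h$ has average $\bar h$, then $\operatorname{struc}[h]=\operatorname{EMD}((h-\bar h)_+,(h-\bar h)_-)$.

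It is convenient to dilate the domain to $\Lambda=[0,n]^d$. Its unit cells are $Q_k$, with indicators $\chi_k$, and $\langle f\rangle$ denotes the average of $f$ over $\Lambda$. For a finite signed measure $Z$, and a random variable $\xi$ with independent copies $\xi_k$, set

$$
\|Z\|_*=n^{-d}\sup_{\operatorname{Lip}f\le1}\int_\Lambda(f-\langle f\rangle)\,dZ,\qquad S_n(\xi)=\mathbb E\Big\|\sum_k\xi_k\chi_k\Big\|_* .
$$

Both are seminorms that vanish on constants. Kantorovich–Rubinstein duality gives

$$\mathbb E\operatorname{struc}[h_\ell]=\epsilon_\ell S_n(\eta).$$

For $m\in\mathbb N_0^d$, let $e_m$ be the orthonormal cosine basis of $L^2(\Lambda)$, with frequencies $\omega_m=\pi m/n$. We use four standard facts.

1. *Symmetrization* [19, Chapter 6]. Let $s$ be an independent symmetric sign. Then $S_n(\xi)\le2S_n(s|\xi|)$. If $\mathbb E\xi=0$, then also $S_n(s|\xi|)\le2S_n(\xi)$.
2. *Energy bound.* By the Cauchy–Schwarz inequality,
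$$\|Z\|_*^2\le n^{-d}\|Z\|_{-1}^2,\qquad\|Z\|_{-1}^2:=\sum_{m\ne0}|\omega_m|^{-2}\Big(\int e_m\,dZ\Big)^2.\tag{2}$$
3. *Lipschitz truncation* [1, 3]. If $v$ is smooth on a square and $M>0$, there is an $M$-Lipschitz $f$ with $|\{f\ne v\}|\le CM^{-4}\int|\nabla v|^4$. By scaling, $C$ is absolute.
4. *Mecke's formula* [18, Theorem 4.1]. For a Poisson process $\Pi$ with intensity $\vartheta$, we have $\mathbb E\sum_{y\in\Pi}g(y,\Pi)=\int\mathbb E\,g(y,\Pi\cup\{y\})\,\vartheta(dy)$.

## 4 The structure of noise

### 4.1 A gauge for the noise

**Definition 1 (Noise gauge).** Let $\alpha=d/(d-1)$. For $u\ge0$ put $T(u)=\min\{(1+u)^{1/(d-1)},n\}$ and

$$
\Phi(u)=\begin{cases}u^2\log\big(1+\frac n{1+u}\big),&d=2,\\[2pt] u\,T(u)\min\{\log(1+u),d\}^{3/2},&d\ge3.\end{cases}
$$

The gauge of $\xi$ is $\|\xi\|_\Phi=\inf\{\lambda>0:\mathbb E\,\Phi(|\xi|/\lambda)\le1\}$.

The function $\Phi$ is continuous, increases from $0$ to $\infty$, and grows linearly at infinity. Hence $\mathbb E\,\Phi(|\xi|/\|\xi\|_\Phi)=1$ for every nonzero integrable $\xi$.

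### 4.2 Theoretical Results

Theorem 1 and its corollaries are proved in Appendix A, and Theorem 2 in Appendix B.

**Theorem 1 (Two-sided characterization of noise).** *There is an absolute constant $C$ such that, for all $d\ge2$, all $\ell\ge1$ and all integrable $\eta$,*

$$
\frac1C\,\frac{\epsilon_\ell}d\,\|\eta-\mu\|_\Phi\ \le\ \mathbb E\operatorname{struc}[h_\ell]\ \le\ C\,\frac{\epsilon_\ell}d\,\|\eta-\mu\|_\Phi .
$$

**Corollary 1 (Sharp dimension dependence and moment condition).** *Let $d\ge3$. If $\eta$ has variance $\sigma^2$, then*

$$
\frac{\mathbb E|\eta-\mu|}{4d}\,\epsilon_\ell\le\mathbb E\operatorname{struc}[h_\ell]\le\frac{7\sigma}d\,\epsilon_\ell .\tag{3}
$$

*For any nonconstant integrable $\eta$, the sequence $\epsilon_\ell^{-1}\mathbb E\operatorname{struc}[h_\ell]$ has a limit in $(0,\infty]$. The limit is finite if and only if $\mathbb E|\eta|^\alpha<\infty$.*

**Corollary 2 (Power tails).** *Fix $d$ and a law with $\mathbb P(|\eta|>t)\asymp t^{-q}$ for large $t$, where $q>1$. As $\ell\to\infty$, the order of $\mathbb E\operatorname{struc}[h_\ell]$ is as follows.*

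| | $q<\alpha$ | $q=\alpha$ | $q>\alpha$ |
|---|---|---|---|
| $d=2$ | $\epsilon_\ell^{2(1-1/q)}$ | $\epsilon_\ell\,\ell$ | $\epsilon_\ell\sqrt\ell$ |
| $d\ge3$ | $\epsilon_\ell^{d(1-1/q)}$ | $\epsilon_\ell\,\ell^{1-1/d}$ | $\epsilon_\ell$ |

**Theorem 2 (Exact asymptotics for critical noise).** *For each $d\ge3$ there is a constant $\kappa_d$, depending only on $d$, with the following property. If $\mathbb P(|\eta|>t)\sim ct^{-\alpha}$ with $c>0$, then*

$$
\lim_{\ell\to\infty}\frac{\mathbb E\operatorname{struc}[h_\ell]}{\epsilon_\ell\,\big(c\,d\log(1/\epsilon_\ell)\big)^{1-1/d}}=\kappa_d .
$$

*More generally, suppose that $G(t)=\mathbb E[|\eta|^\alpha;|\eta|\le t]$ is unbounded and $G(2t)/G(t)\to1$. Then $\mathbb E\operatorname{struc}[h_\ell]\sim\kappa_d\,\epsilon_\ell\lambda_n$, where $\lambda_n$ solves*

$$\mathbb E\,\Psi(|\eta|/\lambda_n)=1,\qquad\Psi(u)=\min\{u^\alpha,nu\}.$$

*The constant is given by the deterministic formula in Eq. (14). With $B_1$ the unit ball,*

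$$
(ed)^{-1/d}\le|B_1|^{1/d}\kappa_d\le\frac d{d+1}+\sqrt{\frac2{d^2-4}} .\tag{4}
$$

*In particular $\kappa_d\sim\sqrt{d/(2\pi e)}$ as $d\to\infty$.*

### 4.3 Comparison with prior work

- Eq. (3) improves Eq. (1) for every $d\ge3$, by the factor $2d^{3/2}/7$. This is consistent with the sharpness of $\sqrt d$ for point masses [15, 23]. Here the noise fills its cell, and a typical point of a cell is at distance of order $\epsilon_\ell/d$ from the cell's boundary.
- For $d=2$ and finite variance, Theorem 1 gives the order found in [2], which we do not claim as new. The planar rate in Eq. (1) turns out to be the true rate for the infinite-variance tail $t^{-2}$.
- Heat smoothing, the energy bound and Lipschitz truncation are used as in [3, 7]. Here the amount of smoothing depends on the value in each cell, and the estimates must be uniform in $d$. The limit in Corollary 1 follows the subadditivity method of [9, 11].
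- The closest result to Theorem 2 is [4], which also treats the logarithmic scale as time in a control problem. There the limit is Gaussian and the Bellman equation reduces to an ODE. Our problem is driven by rare large values, and its Bellman operator is nonlocal. We compare primal and dual constructions without solving the equation. For this we borrow the mollification argument for monotone schemes [6, 16] and the successive insertion of dilute inclusions from effective medium theory [5].

## 5 Conclusion

One explicit gauge determines the expected structure of i.i.d. noise up to an absolute constant. At the critical tail in dimensions $d\ge3$, the leading term is universal and does not even depend on the skewness of the noise. We have not found a closed form for $\kappa_d$, nor exact constants for planar noise with infinite variance.

## Appendix A: Proofs

In this appendix, $\lesssim$ and $\asymp$ hide absolute constants unless stated otherwise. Put

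$$b(u)=T(u)-1,\qquad\psi(t)=\min\{t,t^{3/2}\},\qquad w(u)=d^{3/2}\psi(b(u)).$$

Note that $\psi(ct)\le c^{3/2}\psi(t)$ for $c\ge1$.

Let $P_\beta=\exp(\beta^2\Delta/(2\pi))$, where $\Delta$ is the Neumann Laplacian on $\Lambda$, and let $P_\infty f=\langle f\rangle$. Thus $P_\beta$ adds a Gaussian of variance $\beta^2/\pi$ to each coordinate and folds $\mathbb R^d$ back onto $\Lambda$ by reflections. The folding map is 1-Lipschitz. We begin with four lemmas.

**Lemma 1 (Elementary bounds).** *We have $d\,b\le1+w$ and $(1+u)T+uw\lesssim1+\Phi$. If $d\ge3$, then $uw\asymp\Phi$.*

*Proof.* If $b\ge1$, then $db\le w$. Otherwise $w=(db)^{3/2}$. This gives the first claim.

Let $d\ge3$. If $\log(1+u)\le d$, then $T\asymp1$ and $b\asymp\log(1+u)/d$, so $w\asymp\log^{3/2}(1+u)$. Otherwise $T\ge2$ and $w\asymp d^{3/2}T$. Hence $uw\asymp\Phi$. The second claim follows because $\Phi\ge uT$ for $u\ge2$.

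Let $d=2$. Then $w\lesssim T$. Also $\Phi\gtrsim u^2$ when $1+u\le n$, and $\Phi\gtrsim(1+u)n$ otherwise. ∎

**Lemma 2 (Cost of smoothing a cell).** *For $0\le\beta\le\infty$, $\operatorname{EMD}(\chi_k,P_\beta\chi_k)\lesssim\sqrt d\,\psi(\min\{\beta,n\})$.*

*Proof.* For $\beta\ge n$, use the diameter of $\Lambda$. Otherwise let $X$ be uniform on a unit interval $I$, and let $\zeta$ be an independent centered Gaussian of variance $\beta^2/\pi$. Folding $X+\zeta$ onto $I$ gives a uniform variable $X'$. It differs from $X+\zeta$ by at most $2|\zeta|$, and only when $X+\zeta\notin I$. Therefore

$$\mathbb E|X+\zeta-X'|^2\le4\,\mathbb E\big[\zeta^2\min\{|\zeta|,1\}\big]\lesssim\psi(\beta)^2.$$

Use this coupling independently in each coordinate, and then fold onto $\Lambda$. ∎

**Lemma 3 (Energy of a smoothed cell).** *For $0\le\beta<n$,*

$$
\mathcal E(\beta):=n^{-d}\sum_k\|P_\beta\chi_k\|_{-1}^2\le\frac{2/\pi}{1-e^{-\pi(1-\beta^2/n^2)}}\int_\beta^n\frac{y\,dy}{(1+y/4)^d}.
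$$

*Proof.* Let $p(t)$ be the probability that a uniform point of $[0,n]$ lies in its original cell after we add a centered Gaussian $\zeta$ of variance $2t$ and fold. The heat kernel is a product, so the cosine expansion gives

$$\mathcal E(\beta)=\int_{\beta^2/\pi}^\infty\Gamma(t)\,dt,\qquad\Gamma(t)=p(t)^d-n^{-d}.$$

The same expansion shows that $\Gamma$ is a nonnegative combination of the functions $e^{-|\omega_m|^2t}$ with $m\ne0$. Hence $\Gamma(t+\tau)\le e^{-\pi^2\tau/n^2}\Gamma(t)$. Take $\tau=(n^2-\beta^2)/\pi$ and sum a geometric series. It then suffices to prove that $p(y^2/\pi)\le(1+y/4)^{-1}$ for $0<y\le n$.

Let $k\in\{0,\dots,n-1\}$ be the initial cell, and let $D$ be the change of cell index before folding. These are independent, and $\mathbb P(D=j)=\mathbb E(1-|\zeta-j|)_+$ is even in $j$ and nonincreasing in $|j|$. The point returns exactly when $D\equiv0$ or $D\equiv-2k-1\pmod{2n}$.

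The second event has probability $\mathbb P(D\text{ odd})/n$. By monotonicity,

$$\mathbb P(D\in2n\mathbb Z\setminus\{0\})\le\mathbb P(D\in2\mathbb Z\setminus\{0\})/n.$$

So $p\le p_0+(1-p_0)/n$, where $p_0=\mathbb P(D=0)$.

The density of $|\zeta|$ is at most $1/y$. Thus $p_0\le1-y/2$ for $y\le1$, and $p_0\le1/(2y)$ for $y\ge1$. Since $n\ge\max\{2,y\}$, we find that $p$ is at most

$$1-\frac y4,\qquad\frac12+\frac1{4y},\qquad\frac3{2y}-\frac1{2y^2}$$

on $(0,1]$, $[1,2]$ and $[2,n]$, respectively. Each expression is at most $(1+y/4)^{-1}$ on its interval. ∎

**Lemma 4 (Local lower bounds).** *If $\mathbb E\xi=0$, then $S_n(\xi)\ge\mathbb E|\xi|/(4d)$. If $a\ge0$, $\mathbb E\Phi(a)\le1$ and $s$ is an independent symmetric sign, then $S_n(sa)\gtrsim\mathbb E[a\,w(a)]/d$.*

*Proof.* For the first claim, take $f=\operatorname{sgn}(\xi_k)\operatorname{dist}(\cdot,\partial Q_k)$ on $Q_k$. The mean distance to the boundary of a cell is $1/(2d+2)$. Therefore

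$$S_n(\xi)\ge\frac{(1-n^{-d})\,\mathbb E|\xi|}{2d+2}\ge\frac{\mathbb E|\xi|}{4d}.$$

For the second claim, let $\mathcal V(r)$ be the volume of the $r$-neighborhood of a unit cube $Q$. We bound it using the Wills functional [12]. If $t>0$ and $r=\sqrt{d/\pi}\,\psi(t)$, then

$$
\mathcal V(r)\le e^{\pi r^2/t^2}\int_{\mathbb R^d}e^{-\pi\operatorname{dist}(x,Q)^2/t^2}dx=\big(e^{\min\{t,1\}}(1+t)\big)^d\le(1+5t)^d .
$$

Set $r(u)=\sqrt{d/\pi}\,\psi(b(u)/10)$. Then

$$\mathcal V(r(u))\le\Big(\frac{1+T}2\Big)^d\le\min\Big\{(1+u)T,\ \frac9{16}n^d\Big\}.$$

By Lemma 1, there is an absolute $\theta\in(0,1)$ with $\theta\,\mathbb E\mathcal V(r(a))\le1/4$.

Let $\theta_k$ be independent Bernoulli variables with mean $\theta$, and put

$$c_k=\theta_k\big(r(a_k)-\operatorname{dist}(\cdot,Q_k)\big)_+ .$$

Let $f$ be the maximum of $0$ and all $c_k$ with $s_k=1$. Let $f^k$ be the same maximum with the index $k$ omitted. Then $f$ is 1-Lipschitz and $f=f^k+\mathbf 1_{\{s_k=1\}}D_k$, where $D_k=(c_k-f^k)_+$. Since $f^k$ is independent of $(s_k,a_k,\theta_k)$,

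$$
\mathbb E\Big[s_ka_k\int_{Q_k}(f-\langle f\rangle)\Big]=\frac12\,\mathbb E\Big[a_k\Big(\int_{Q_k}D_k-\langle D_k\rangle\Big)\Big].
$$

A union bound and translation invariance give $\mathbb E|Q_k\cap\{f^k>0\}|\le\theta\,\mathbb E\mathcal V(r(a))\le1/4$. On the rest of $Q_k$ we have $D_k=\theta_kr(a_k)$. Also $\langle D_k\rangle\le\frac9{16}\theta_kr(a_k)$. Summing over $k$,

$$S_n(sa)\ge\frac\theta2\Big(\frac34-\frac9{16}\Big)\mathbb E[a\,r(a)]\gtrsim\frac{\mathbb E[a\,w(a)]}d.\qquad∎$$

The upper bound in Theorem 1 spreads each value over a distance adapted to its size, and treats what remains by Eq. (2). For $d\ge3$, Lemma 4 shows that the cost of spreading cannot be avoided. For $d=2$ we need one more test function.

**Proof of Theorem 1.** Assume that $\eta$ is not constant. By homogeneity and symmetrization, it suffices to prove that $S_n(sa)\asymp1/d$ whenever $a\ge0$ and $\mathbb E\Phi(a)=1$. For a function $\beta(\cdot)$ chosen below, write

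$$h=\sum_ks_ka_k\chi_k,\qquad h'=\sum_ks_ka_kP_{\beta(a_k)}\chi_k .$$

The signs make cross terms vanish. With $\mathcal E(\infty)=0$, this gives

$$n^{-d}\,\mathbb E\|h'\|_{-1}^2=\mathbb E[a^2\mathcal E(\beta(a))].\tag{5}$$

*Upper bound.* Take $\beta(u)=4b(u)$ if $4b(u)\le n/2$, and $\beta(u)=\infty$ otherwise. Then $\min\{\beta,n\}\le8b$, so Lemma 2 gives

$$\mathbb E\|h-h'\|_*\lesssim\mathbb E[a\,w(a)]/d.$$

If $\beta=\beta(u)$ is finite, then $(1+\beta/4)^{d-1}=1+u$. For $d\ge3$,

$$
\int_\beta^\infty\frac{y\,dy}{(1+y/4)^d}=\frac{4\beta(1+\beta/4)^{1-d}}{d-1}+\frac{16(1+\beta/4)^{2-d}}{(d-1)(d-2)}\lesssim\frac{1+d\beta}{d^2(1+u)}.\tag{6}
$$

For $d=2$, the integral over $[\beta,n]$ is $\lesssim\log(1+n/(1+u))$. In both cases, Lemmas 1 and 3 give $u^2\mathcal E(\beta(u))\lesssim(1+\Phi(u))/d^2$. Combining these bounds with Eqs. (2) and (5), we obtain, for every integrable $a\ge0$,

$$S_n(sa)\lesssim(1+\mathbb E\Phi(a))/d.\tag{7}$$

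*Lower bound for $d\ge3$.* This follows from Lemma 4 and $uw\asymp\Phi$.

*Lower bound for $d=2$.* Write $S=S_n(sa)$. Since $T\lesssim1+w$, the two parts of Lemma 4 give $\mathbb E[aT(a)]\lesssim S$.

Now take $\beta(u)=1+u$ if $1+u\le n$, and $\beta(u)=\infty$ otherwise. Lemma 2 gives $\mathbb E\|h-h'\|_*\lesssim\mathbb E[aT(a)]$, and hence $\mathbb E\|h'\|_*\lesssim S$.

Let $I=\mathbb E[\Phi(a);1+a\le n]$. Since $\Phi(u)\le nu$, we have $1-I\le\mathbb E[aT(a)]\lesssim S$. We may therefore assume that $I\ge1/2$.

Let $v_{k,\beta}$ be the mean-zero Neumann solution of $-\Delta v_{k,\beta}=P_\beta\chi_k-n^{-2}$. We have $|e_m|\le2/n$ and $|\nabla e_m|\le2|\omega_m|/n$. So for $1\le\beta\le n$ and $x\in\Lambda$,

$$
|\nabla v_{k,\beta}(x)|\lesssim\sum_{m\ne0}\frac{e^{-\pi\beta^2|m|^2/(2n^2)}}{n|m|}\lesssim\frac1\beta .
$$

Bessel's inequality for the orthonormal family $\chi_k$ similarly gives

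$$
\sum_k|\nabla v_{k,\beta}(x)|^2\lesssim\sum_{m\ne0}\frac{e^{-\pi\beta^2|m|^2/n^2}}{|m|^2}\lesssim\log\Big(1+\frac n\beta\Big).
$$

For $m\in\{0,\dots,n-1\}^2$, direct integration gives

$$\sum_k\Big(\int\chi_ke_m\Big)^2=\prod_{i=1}^2\Big(\frac{\sin(\pi m_i/2n)}{\pi m_i/2n}\Big)^2\ge(2/\pi)^4.$$

Keeping only these frequencies shows that $\mathcal E(\beta)\gtrsim\log(1+n/\beta)$.

Put $v=\sum_ks_ka_kv_{k,\beta(a_k)}$. At each point, $\nabla v$ is a sum of independent symmetric vectors. They are bounded by an absolute constant, and their total second moment is $\lesssim I\le1$. Expanding the fourth power gives $\mathbb E\langle|\nabla v|^4\rangle\lesssim1$. Eq. (5) gives $\mathbb E\langle|\nabla v|^2\rangle\gtrsim I\ge1/2$.

Let $f$ be an $M$-Lipschitz truncation of $v$. We have $\nabla f=\nabla v$ a.e. on $\{f=v\}$, and $|\nabla v|^2+M|\nabla v|\le2M^2+2M^{-2}|\nabla v|^4$. Therefore

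$$M\|h'\|_*\ge\langle\nabla f\cdot\nabla v\rangle\ge\langle|\nabla v|^2\rangle-CM^{-2}\langle|\nabla v|^4\rangle.$$

Take expectations, with $M$ a large absolute constant. This gives $S\gtrsim\mathbb E\|h'\|_*\gtrsim1$. ∎

We record one consequence for $d\ge3$. We have $\Phi\le C_d(1+\Psi)$, and $\Psi(tu)\le t^\alpha\Psi(u)$ for $t\ge1$. Apply Eq. (7) to $t|\xi|$ with $t=(\mathbb E\Psi(|\xi|))^{-1/\alpha}$. By symmetrization,

$$S_n(\xi)\le C_d\big(\mathbb E\Psi(|\xi|)\big)^{1/\alpha}\quad\text{whenever }\mathbb E\Psi(|\xi|)\le1.\tag{8}$$

By homogeneity, $S_n(\xi)\le C_d\|\xi\|_{L^\alpha}$ for all $\xi$.

**Proof of Corollary 1.** The lower bound in Eq. (3) is Lemma 4. Eq. (2) gives $S_n(\eta)^2\le\sigma^2\mathcal E(0)$. By Lemma 3 and Eq. (6),

$$\mathcal E(0)\le\frac{32}{\pi(1-e^{-\pi})(d-1)(d-2)}\le\frac{49}{d^2}.$$

Suppose that $\sigma<\infty$, and divide $\Lambda$ into blocks of dyadic side $n_1<n$. Replacing the noise by its block averages costs at most $S_{n_1}(\eta)$ in expected $\|\cdot\|_*$. These averages are i.i.d. with variance $\sigma^2n_1^{-d}$, so Eq. (3) gives

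$$S_n(\eta)\le S_{n_1}(\eta)+7\sigma n_1^{1-d/2}.$$

Hence $\limsup S_n(\eta)\le\liminf S_n(\eta)$. Convergence extends to all $\eta\in L^\alpha$ by density and the uniform bound $S_n\le C_d\|\cdot\|_{L^\alpha}$. The limit is positive by Lemma 4.

Finally, if $S_n(\eta)$ is bounded along a subsequence, then so is $\|\eta-\mu\|_\Phi$. Monotone convergence in $n$ then gives $\mathbb E|\eta|^\alpha<\infty$. ∎

**Proof of Corollary 2.** Here constants may depend on $d$ and the law. The case $d\ge3$, $q>\alpha$ is Corollary 1. Since $\Phi(u)\le u\Phi'(u)\le3\Phi(u)$ a.e.,

$$\mathbb E\,\Phi(|\eta-\mu|/\lambda)\asymp\int_0^\infty\Phi(u)\min\{1,(\lambda u)^{-q}\}\frac{du}u .$$

For $\lambda\ge1$, this integral has order

- $\lambda^{-q}n^{d-q(d-1)}$ if $q<\alpha$;
- $\lambda^{-\alpha}\log n$ if $q=\alpha$ and $d\ge3$;
- $\lambda^{-2}\log n\,\log(\lambda n)$ if $q=d=2$;
- $\lambda^{-2}\log n$ if $q>d=2$.

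Solve for $\lambda$ and apply Theorem 1. ∎

## Appendix B: The Critical Constant

Fix $d\ge3$. We use a large radius $R$, an integer $N\ge|B_R|$, and $\delta=1/N$. Here $B_R$ is the closed ball of radius $R$ about the origin. Constants $C_R$ depend only on $d$ and $R$. Terms $o(1)$ tend to zero as $n\to\infty$ with all other choices fixed.

The plan is as follows. A value $a$ of the normalized noise acts at the length scale

$$r=r(a)=|a|^{1/(d-1)},\qquad\text{so that}\qquad|a|\,r=|a|^\alpha=r^d.$$

We sort the values into $N$ widely separated levels, each of which occupies a small fraction of space. From coarse to fine, we then insert a local flow or a local test function around each value. Both constructions are governed by one recursion.

### B.1 The recursion

Let $\mathcal J_R$ be the set of $j\in L^1(B_R;\mathbb R^d)$, extended by zero, such that

$$\int j\cdot\nabla f=f(0)-\frac1{|B_R|}\int_{B_R}f\quad\text{for all Lipschitz }f.$$

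This is a closed affine space, and it is invariant under $j\mapsto-j(-\,\cdot)$. Its elements satisfy $\int j=0$. It contains the radial field

$$j^\circ(x)=-\frac{x\,(|x|^{-d}-R^{-d})}{d\,|B_1|},\qquad\int|j^\circ|=\frac{dR}{d+1}.$$

For a convex 1-Lipschitz function $L$ on $\mathbb R^d$, define

$$
\mathcal AL(z)=\inf_{j\in\mathcal J_R}\Big\{(1-\delta|B_R|)L(z)+\delta\int_{B_R}L(z+j(x))\,dx\Big\}.
$$

The expression in braces is jointly convex in $(z,j)$. For fixed $j$, it is an average of translates of $L$. It follows that $\mathcal AL$ is convex and 1-Lipschitz, and that it is even if $L$ is even. Jensen's inequality and the choice $j=j^\circ$ give $L\le\mathcal AL\le L+\delta R$. For a compactly supported probability density $\varphi$, we also have

$$\mathcal A(L*\varphi)\ge(\mathcal AL)*\varphi.\tag{9}$$

Set

$$U_0(z)=|z|,\qquad U_i=\mathcal AU_{i-1},\qquad\kappa_{R,N}=U_N(0).$$

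A superscript star will denote the Legendre transform.

**Lemma 5 (Local test functions).** *For $K>0$ and $0<\gamma<1$, there is $R_0=R_0(d,K,\gamma)$ such that the following holds for $R\ge R_0$. Let $L$ be smooth, convex and 1-Lipschitz, with $D^2L\le K$ and $L-|\cdot|$ bounded. Let $H=L^*$ and $|p|<1$. Then there is a continuous piecewise affine $f$, with finitely many pieces and supported in $B_R$, such that $|p+\nabla f|<1$ a.e. and*

$$f(0)-\int\big(H(p+\nabla f)-H(p)\big)\ge\frac{H(p)-(\mathcal AL)^*(p)}\delta-2\gamma .$$

*Proof.* The function $H$ is finite exactly on $B_1$, and is continuous in its interior. Choose $z$ maximizing $p\cdot z-L(z)$, and put $W(y)=L(z+y)-L(z)-p\cdot y$. Then $0\le W(y)\le K|y|^2/2$, so

$$W^*(q)=H(p+q)-H(p)-z\cdot q\ge\frac{|q|^2}{2K},\qquad W^*(0)=0.$$

Let $Q=\inf_{j\in\mathcal J_R}\int W(j)=(\mathcal AL-L)(z)/\delta$. Then

$$(\mathcal AL)^*(p)\ge p\cdot z-\mathcal AL(z)=H(p)-\delta Q.$$

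Compactly supported functions satisfy $\int\nabla f=0$. So it suffices to find an admissible $f$ with $f(0)-\int W^*(\nabla f)\ge Q-2\gamma$. If $Q\le2\gamma$, take $f=0$. Assume from now on that $Q>2\gamma$.

The functional $j\mapsto\int W(j)$ is convex and continuous on $L^1$. Fenchel–Rockafellar duality [10, 22] therefore gives

$$Q=\max_{g\in L^\infty}\Big\{\inf_{j\in\mathcal J_R}\int g\cdot j-\int_{B_R}W^*(g)\Big\}.$$

The inner infimum is finite only if $g$ annihilates all smooth divergence-free fields compactly supported in the open ball. Then $g$ is a gradient. Thus there is a Lipschitz $f_0$ with mean zero on $B_R$ and

$$Q=f_0(0)-\int_{B_R}W^*(\nabla f_0).$$

In particular $|p+\nabla f_0|\le1$, so $f_0$ is 2-Lipschitz. The number $t=f_0(0)$ satisfies $2\gamma<t\le2R$ and $\int|\nabla f_0|^2\le2Kt$.

We have $f_0\ge t/2$ on $B_{t/4}$. The Sobolev–Poincaré inequality, whose constant does not depend on $R$, gives

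$$c_d\,t^d\le\|f_0\|_{L^{2d/(d-2)}}^2\le C_dKt.$$

So $t$ and this norm are bounded in terms of $d$ and $K$.

Let $O$ be the component of $\{f_0>\gamma\}$ that contains $0$. Suppose that $O$ reaches distance $M\gamma\le R-\gamma$ from the origin, where $M$ is an integer. Then it contains points of norms $\gamma,2\gamma,\dots,M\gamma$. The balls of radius $\gamma/4$ about these points are disjoint, and $f_0\ge\gamma/2$ on them. The norm bound forces $M\le M_0(d,K,\gamma)$. Hence $O\subset B_{R/2}$ if $R_0$ is large enough.

The function $f_1=(f_0-\gamma)\mathbf 1_O$ is Lipschitz, with $\nabla f_1=\mathbf 1_O\nabla f_0$. It satisfies $f_1(0)-\int W^*(\nabla f_1)\ge Q-\gamma$.

Mollify $f_1$ slightly and multiply it by a number slightly below one. By convexity, this does not increase the integral. The value at $0$ changes by an arbitrarily small amount, and $p$ plus the new gradient stays in a compact subset of the open unit ball. Finally, interpolate on a fine regular triangulation. The gradients converge uniformly, so the total additional loss can be kept below $\gamma$. ∎

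### B.2 Reduction to separated levels

Let $\eta$ satisfy the general hypothesis of Theorem 2, and put $\xi=\eta/\lambda_n$. We must prove that $S_n(\xi)\to\kappa_d$.

**Lemma 6 (Poisson model).** *We have $\lambda_n^\alpha\sim G(\lambda_nn^{d-1})$. Moreover, for each $N$ there are radii $\rho_i^-\le\rho_i^+$, $1\le i\le N$, depending on $n$, with the following properties.*

1. *With $\rho_0^+=1$ and $\rho_{N+1}^-=n$, we have $\rho_i^+/\rho_{i+1}^-\to0$ for $0\le i\le N$.*
2. *The restriction $\nu_i$ of the law of $\xi$ to $\{a:\rho_i^-\le r(a)\le\rho_i^+\}$ satisfies $\int r^d\,d\nu_i\to\delta$. The measure $\nu=\sum_i\nu_i$ satisfies $\int r^d\,d\nu\le1$.*
3. *Let $\Pi$ be a Poisson process on $\Lambda\times\mathbb R$ with intensity $dx\,\nu(da)$. Let $Z$ be the measure with mass $a$ at $x$ for each $(x,a)\in\Pi$. Then $S_n(\xi)=\mathbb E\|Z\|_*+o(1)$.*

*Proof.* Since $G$ is unbounded, $\lambda_n\to\infty$. Put $t_n=\lambda_nn^{d-1}$. The definition of $\lambda_n$ reads

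$$1=\lambda_n^{-\alpha}G(t_n)+n\lambda_n^{-1}\,\mathbb E[|\eta|;|\eta|>t_n].$$

Since $G(2t)/G(t)\to1$,

$$\mathbb E[|\eta|;|\eta|>t]\le\sum_{j\ge0}(2^jt)^{1-\alpha}\big(G(2^{j+1}t)-G(2^jt)\big)=o\big(t^{1-\alpha}G(t)\big).$$

So the second term above tends to zero, and $\lambda_n^\alpha\sim G(t_n)$.

Consider the measure $E\mapsto\mathbb E[r(\xi)^d;\ \log r(\xi)\in E,\ r(\xi)\le n]$. It has three properties.

- Its total mass tends to one.
- Its mass on unit intervals tends to zero uniformly, because $\sup_{t\le t_n}(G(2t)-G(t))=o(G(t_n))$.
- Its mass on each fixed half-line $(-\infty,K]$ tends to zero, because $\mathbb E|\xi|\to0$.

Let $c_0=0$ and $c_N=\log n$, and let $c_1,\dots,c_{N-1}$ be quantiles of orders $i/N$. Set $\log\rho_i^-=c_{i-1}+K_n$ and $\log\rho_i^+=c_i-K_n$, where $K_n\to\infty$ slowly enough. This gives properties 1 and 2.

By Eq. (8), replacing the values of $\xi$ outside the $N$ levels by zero changes $S_n$ by $o(1)$. The remaining variable is nonzero with probability $p=\nu(\mathbb R)\le(\rho_1^-)^{-d}\to0$.

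Couple a Bernoulli variable $X$ and a Poisson variable $X'$, both with mean $p$, so that $\mathbb E|X-X'|^2\le2p^2$. Let $A_1,A_2,\dots$ be i.i.d. with law $\nu/p$, independent of this pair. Then

$$\mathbb E\Big|\sum_{j\le X}A_j-\sum_{j\le X'}A_j\Big|^\alpha\le\mathbb E|X-X'|^\alpha\,\mathbb E|A_1|^\alpha\le2p.$$

By Eq. (8) again, we may use the compound Poisson sum in each cell. Finally, concentrate each summand at an independent uniform point of its cell. In expected $\|\cdot\|_*$, this costs at most $\sqrt d\int|a|\,d\nu\le\sqrt d/\rho_1^-\to0$. ∎

**Lemma 7 (Adding one point).** *Let $F_\Pi$ be a 1-Lipschitz function depending measurably on $\Pi$. Suppose that $|F_\Pi|\le C\rho_N^+$, with $C$ independent of $n$ and $\Pi$. Then*

$$\mathbb E\|Z\|_*\ge n^{-d}\iint a\,\mathbb E\big[F_{\Pi\cup\{(x,a)\}}(x)-F_\Pi(x)\big]\,dx\,\nu(da)-o(1).$$

*Proof.* By Mecke's formula, $\mathbb E\int(F_\Pi-\langle F_\Pi\rangle)\,dZ$ equals the double integral minus $\mathbb E[\langle F_\Pi\rangle(Z(\Lambda)-\mathbb EZ(\Lambda))]$. We have

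$$\operatorname{Var}Z(\Lambda)=n^d\int r^{2d-2}\,d\nu\le n^d(\rho_N^+)^{d-2}.$$

After division by $n^d$, the subtracted term is therefore $O((\rho_N^+/n)^{d/2})=o(1)$. ∎

### B.3 Insertion from coarse to fine

For a point $(x,a)$ and a function $v$ on $\mathbb R^d$, put

$$B(x,a)=x+rB_R,\qquad v^{x,a}(y)=v\big(\operatorname{sgn}(a)(y-x)/r\big).$$

A *step field* is a vector field that vanishes outside $B_R$ and is locally constant off finitely many hyperplanes.

Suppose that a step field $v_{i,z}$, independent of $n$, is assigned to each level $i$ and each vector $z$ that can occur below. Start with $V_N=0$. Given $V_i$, call a point $(x,a)\in\Pi$ of level $i$ *good* if

- $B(x,a)\subset\Lambda$;
- $V_i$ equals a constant $z$ a.e. on $B(x,a)$;
- $B(x,a)$ meets the ball of no other level $i$ point $(x',a')$ with $|a'|\ge|a|$.

Otherwise call it *bad*. Define

$$V_{i-1}=V_i+\sum_{\text{good, level }i}v_{i,z}^{x,a}.$$

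Each $V_i$ depends only on the levels above $i$. Almost everywhere, it takes values in a finite set that does not depend on $n$.

**Lemma 8 (Effect of one level).** *We have*

$$n^{-d}\,\mathbb E\sum_{\text{bad, level }i}r^d\le C_R\delta^2+o(1).\tag{10}$$

*Let $g$ be a function for which $g_i(z)=\int(g(z+v_{i,z})-g(z))$ satisfies $|g_i|\le M$. Then*

$$\big|\mathbb E\langle g(V_{i-1})\rangle-\mathbb E\langle g(V_i)\rangle-\delta\,\mathbb E\langle g_i(V_i)\rangle\big|\le C_RM\delta^2+o(1).\tag{11}$$

*Proof.* By Mecke's formula, we may add a point $(x,a)$ of level $i$, with $x$ uniform, and bound the probability that it is bad. The third condition fails with probability at most

$$\int|B_R|\,(2r(a'))^d\,\nu_i(da')\le C_R\delta+o(1).$$

If one of the first two conditions fails, then $x$ is within $R\rho_i^+$ of $\partial\Lambda$ or of the jump set of an earlier insertion. An insertion at scale $r'\ge\rho_{i+1}^-$ has its jumps on a bounded number of hyperplane sections of its ball. Their $R\rho_i^+$-neighborhood has volume $O((r')^{d-1}\rho_i^+)$. The expected fraction of such $x$ is therefore $O(\rho_i^+/\rho_{i+1}^-)=o(1)$. This proves Eq. (10).

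The good balls of one level are disjoint, so

$$\langle g(V_{i-1})\rangle-\langle g(V_i)\rangle=n^{-d}\sum_{\text{good, level }i}r^dg_i(V_i(x))\quad\text{a.s.}$$

Level $i$ is independent of $V_i$. Hence the same expression, summed over all points of level $i$, has expectation $(\delta+o(1))\,\mathbb E\langle g_i(V_i)\rangle$. Eq. (10) bounds the difference. ∎

### B.4 Proof of Theorem 2

**Step 1: a flow.** For each $i$ and $z$, choose $j_{i,z}\in\mathcal J_R$ that minimizes $\int(U_{i-1}(z+j)-U_{i-1}(z))$ up to an error $\delta$. Choose a step field with $\int|v_{i,z}-j_{i,z}|\le\delta$. For $g=U_{i-1}$, this gives

$$-\delta\le g_i\le\frac{U_i-U_{i-1}}\delta+2\delta\le R+2.$$

By Eq. (11),

$$\mathbb E\langle U_{i-1}(V_{i-1})\rangle\le\mathbb E\langle U_i(V_i)\rangle+C_R\delta^2+o(1).$$

Summing over $i$ gives $\mathbb E\langle|V_0|\rangle\le\kappa_{R,N}+C_R\delta+o(1)$.

Let $J$ be the sum of $j_{i,z}^{x,a}$ over all good points and of $(j^\circ)^{x,a}$ over all bad points. By the choice of the step fields and Eq. (10),

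$$n^{-d}\,\mathbb E\int_{\mathbb R^d}|J|\le\kappa_{R,N}+C_R\delta+o(1).$$

For $j\in\mathcal J_R$ and Lipschitz $F$ on $\mathbb R^d$, a change of variables gives

$$\int j^{x,a}\cdot\nabla F=a\Big(F(x)-\frac1{|B(x,a)|}\int_{B(x,a)}F\Big).$$

Let $Y$ be obtained from $Z$ by spreading each mass uniformly over its ball and folding onto $\Lambda$. Extending test functions by reflection, we obtain

$$\|Z\|_*\le n^{-d}\int_{\mathbb R^d}|J|+\|Y\|_*.$$

Let $\phi$ be the characteristic function of the uniform law on $B_1$. Then $\int e_m\,dY=\sum_\Pi a\,\phi(Rr\omega_m)e_m(x)$, which has mean zero for $m\ne0$. Eq. (2) and the identity $a^2r^{2-d}=r^d$ give

$$
\mathbb E\|Y\|_*^2\le R^{2-d}\int r^d\Big[\Big(\frac{Rr}n\Big)^d\sum_{m\ne0}\frac{\phi(Rr\omega_m)^2}{|Rr\omega_m|^2}\Big]d\nu .
$$

The bracket is a Riemann sum whose mesh tends to zero uniformly on the support of $\nu$. Its integrand has the integrable, radially decreasing majorant $C_d|\omega|^{-2}(1+|\omega|)^{-d-1}$. The bracket therefore converges uniformly to the Newtonian energy of the uniform law on $B_1$, which is

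$$E_d=(2\pi)^{-d}\int\frac{\phi(\omega)^2}{|\omega|^2}\,d\omega=\frac2{(d^2-4)|B_1|}.$$

By Lemma 6,

$$\limsup_nS_n(\xi)\le\kappa_{R,N}+\frac{C_R}N+(E_dR^{2-d})^{1/2}.\tag{12}$$

**Step 2: a test function.** Fix $0<\gamma<1$ and a smooth even probability density $\varphi$ supported in $B_\gamma$. Put $L_i=U_i*\varphi$ and $H_i=L_i^*$. Since $U_i$ is 1-Lipschitz, $D^2L_i\le K$ with $K=K(d,\gamma)$ independent of $R$ and $N$.

Eq. (9) gives $L_i\le\mathcal AL_{i-1}$, and hence $H_i\ge(\mathcal AL_{i-1})^*$. We also have $|z|\le L_i(z)\le|z|+i\delta R+\gamma$. Therefore $-R-1\le H_i\le0$ and $H_0\ge-\gamma$ on $B_1$. By convexity and evenness,

$$H_N(0)=-L_N(0)\le-\kappa_{R,N}.$$

Let $R\ge R_0(d,K,\gamma)$. For $|p|<1$, let $f_{i,p}$ be given by Lemma 5 with $L=L_{i-1}$. Then $|f_{i,p}|\le2R$. Run the insertion with $v_{i,p}=\nabla f_{i,p}$. By induction, every $V_i$ takes values in the open unit ball. Define

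$$F=\sum_{i=1}^NF_i,\qquad F_i=\sum_{\text{good, level }i}\operatorname{sgn}(a)\,r\,f_{i,p}^{x,a},$$

where $p$ is the value of $V_i$ on $B(x,a)$. Then $\nabla F=V_0$ and $|F_i|\le2R\rho_i^+$, so Lemma 7 applies.

Add a point $(x,a)$ of level $i$ to $\Pi$, and consider the change in $F(x)$.

- The coarser levels do not change.
- The finer levels change by at most $4RN\rho_{i-1}^+$, which is $o(r)$ uniformly in $a$.
- Within level $i$, only points with $|a'|\le|a|$ can change status, and only from good to bad. At most one of their balls contains $x$. So $F_i(x)$ changes by at most $4Rr$.

If the new point is good and no earlier ball of level $i$ contains $x$, then $F_i(x)$ changes by exactly $\operatorname{sgn}(a)\,r\,f_{i,V_i(x)}(0)$. The probability that such a ball contains $x$ is at most $|B_R|\delta+o(1)$. Using $|a|r=r^d$, Eq. (10) and Mecke's formula, we obtain from Lemma 7

$$\mathbb E\|Z\|_*\ge\sum_{i=1}^N\delta\,\mathbb E\langle f_{i,V_i}(0)\rangle-C_R\delta-o(1).$$

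Take $g=H_{i-1}$ in Lemma 8, so that $|g_i|\le(R+1)|B_R|$. Lemma 5 gives

$$\delta f_{i,p}(0)\ge\delta g_i(p)+H_{i-1}(p)-H_i(p)-2\gamma\delta.$$

Together with Eq. (11), this yields

$$\delta\,\mathbb E\langle f_{i,V_i}(0)\rangle\ge\mathbb E\langle H_{i-1}(V_{i-1})\rangle-\mathbb E\langle H_i(V_i)\rangle-2\gamma\delta-C_R\delta^2-o(1).$$

The sum over $i$ telescopes. The bounds on $H_0$ and $H_N(0)$ give

$$\liminf_nS_n(\xi)\ge\kappa_{R,N}-3\gamma-\frac{C_R}N.\tag{13}$$

**Step 3: the limit.** Compare Eqs. (12) and (13). Let $N\to\infty$, then $R\to\infty$, and then $\gamma\to0$. This shows that $S_n(\xi)$ converges to the finite number

$$\kappa_d=\lim_{R\to\infty}\limsup_{N\to\infty}\kappa_{R,N},\tag{14}$$

which does not involve the law of $\eta$.

If $\mathbb P(|\eta|>t)\sim ct^{-\alpha}$, then $G(t)\sim c\alpha\log t$. Lemma 6 gives $\lambda_n^\alpha\sim c\alpha(\log\lambda_n+(d-1)\log n)$, and hence $\lambda_n^\alpha\sim c\,d\log n$.

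**Step 4: bounds on $\kappa_d$.** In Step 1, use $j^\circ$ at every point. For every $R>0$, this gives

$$\kappa_d\le\frac{dR}{d+1}+(E_dR^{2-d})^{1/2}.$$

The choice $|B_R|=1$ gives the upper bound in Eq. (4).

Since $\kappa_d$ does not depend on the law, we may take $\eta>0$ for the lower bound. Fix $t>0$, and let $F_\Pi(y)$ be the maximum of $0$ and the numbers $t\,r(a)-|y-x|$ for $(x,a)\in\Pi$. Adding $(x,a)$ never lowers $F_\Pi(x)$, and it raises it by $t\,r(a)$ when $F_\Pi(x)=0$. This event has probability at least $\exp(-|B_1|t^d)$. By Lemma 7,

$$\kappa_d\ge t\exp(-|B_1|t^d).$$

The choice $|B_1|t^d=1/d$ gives the lower bound in Eq. (4). Finally, Stirling's formula gives $|B_1|^{-1/d}\sim\sqrt{d/(2\pi e)}$. ∎
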